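# A Short Proof of the Acceleration Theorem for Random Restarts

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multistart Methods, Markov Chains, Perron–Frobenius Eigenvalue, Parallel Speedup.

**AMS Subject Classification:** 65K10, 60J10.

## Abstract

This article gives a short proof of the main theorem of Hu, Shonkwiler and Spruill on parallel random restarts. In their multi-step model, restarts are uniform and each basin is a single path. The theorem determines the Perron–Frobenius eigenvalue $\lambda$ of the goal-deleted transition matrix, its eigenvectors and the acceleration factor $s$, and asserts that $s\ge\lambda^{-1}>1$. We observe that $s$ is a weighted average of positive integer powers of $\lambda^{-1}$. This proves the inequality, and the remaining assertions need only a geometric sum. We also prove directly that the speedup in reaching the goal basin grows at least exponentially with the number of independent processors. For this we assume iid searches, a success probability in $(0,1)$, and a finite positive mean duration of a failed search.

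## 1. Introduction

This paper concerns the time a random restart method needs to reach the basin of a global minimum. Such a method draws a point at random, descends from it to a local minimum, and begins again. Hu, Shonkwiler and Spruill (1994), cited below as HSS, modeled the process by a finite Markov chain. Their case for running independent copies in parallel rests on two constants of that chain, an eigenvalue $\lambda$ and an acceleration factor $s$. Their main result, Theorems 3.1 and 3.2 of that paper, computes both and shows that $s\ge\lambda^{-1}>1$.

Our results are as follows. First, we prove both theorems in full, using no outside result. The inequality comes before any formula for $s$, and the formula then takes one line. Second, for iid searches whose failures have finite positive mean duration, we bound the speedup from below by its value for searches of constant duration. This gives exponential speedup without passing through $\lambda$ and $s$. Third, we recover the limits of $\lambda$ and $s$ for large state spaces, Theorem 6.1 of HSS, by a monotonicity argument.

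The constant $s$ is due to Shonkwiler and Van Vleck (1994). They approximate the speedup of $m$ processors by $s^{m-1}(1-\lambda^m)/(1-\lambda)$ for $\lambda$ near 1, a result we neither use nor reprove. HSS prove their theorem with five lemmas. They sum two arithmetic-geometric series, rewrite the result through the derivative of a polynomial, and compare the slopes of that polynomial at two of its zeros. The eigenvectors below are theirs. So is the expression of $s$ as a ratio of inner products, with which their proof begins. Our simplification is to read this ratio as an average, so that the series, the derivatives and the slope comparison all disappear.

Later accounts are in Mendivil, Shonkwiler and Spruill (2002) and Shonkwiler and Mendivil (2009). As we recall them, they allow tree-shaped basins, use equation (2.3) below in the form of a "structure polynomial", and express $s$ through its derivative. We cite these two works from memory and have not compared their proofs with ours line by line. An argument along those lines must first establish the derivative formula and then estimate it, and neither step is needed here. Equation (2.3) is also the Lundberg equation of risk theory, and $s\ge\lambda^{-1}$ is an asymptotic form of Lundberg's inequality; see Willmot and Lin (2001) and Sendova (2007). Truchet, Richoux and Codognet (2012) study the speedup of independent runs for particular run-time distributions.

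We use the following terminology. The *goal basin* is the set of starting points from which descent leads to a global minimum, and $\theta$ is the probability of starting there. An *epoch* is one start together with the ensuing descent. It *fails* if it starts outside the goal basin. Let $T$ be the time of the first start in the goal basin, so that $T=0$ if the first epoch succeeds. Let $T_m$ be the minimum of $m$ independent copies of $T$. As in HSS, *speedup* means $\mathbb E[T]/\mathbb E[T_m]$, which does not count the final descent inside the goal basin.

The proofs of the theorems are collected in Section 5.

## 2. Analysis of the Multi-step Discrete Model

There are $b\ge2$ basins, of sizes $n(1),\dots,n(b)\ge1$, and basin 1 is the goal. Put $N=\sum_{i=1}^b n(i)$, so that $\theta=n(1)/N$. The states outside the goal form the set

$$S=\{(i,j):\ 2\le i\le b,\ 1\le j\le n(i)\}.$$

From $(i,j)$ with $j\ge2$ the chain moves to $(i,j-1)$. From the local minimum $(i,1)$ it jumps to one of the $N$ states, chosen uniformly. The initial state is also uniform. Thus $j$ is the number of steps remaining until the next restart.

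Let $\hat P$ be the transition matrix restricted to $S$, and let $\hat\alpha=N^{-1}\mathbf 1$ be the initial vector restricted to $S$. A prime denotes transposition. For vectors $u$ and $w$ on $S$, the rules of motion say that

$$(\hat Pu)(i,j)=u(i,j-1),\qquad\text{where } u(i,0):=\hat\alpha'u, \tag{2.1}$$

$$(w'\hat P)(i,j)=w(i,j+1)+\frac1N\sum_{k=2}^b w(k,1),\qquad\text{where } w(i,n(i)+1):=0. \tag{2.2}$$

The Perron–Frobenius eigenvalue $\lambda$ is the spectral radius of $\hat P$. Let $\omega$ and $\chi$ be left and right eigenvectors for $\lambda$, scaled so that $\omega'\mathbf 1=\omega'\chi=1$. The acceleration factor is defined by

$$s^{-1}=\hat\alpha'\chi .$$

The following statement contains Theorems 3.1 and 3.2 of HSS and adds the case of equality.

**Theorem 2.1.** *In the multi-step model there is a unique $\gamma>1$ with*

$$\sum_{(i,j)\in S}\gamma^{\,j}=N, \tag{2.3}$$

*and the following hold.*

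*(i) The number $\gamma$ is the only zero greater than 1 of*

$$f(\eta)=\frac1N\sum_{i=2}^b\eta^{n(i)+1}-\Big(\frac{b-1}{N}+1\Big)\eta+1 .$$

*(ii) The Perron–Frobenius eigenvalue is $\lambda=\gamma^{-1}$. Its right and left eigenvectors are the nonzero multiples of, respectively,*

$$h(i,j)=\gamma^{\,j}\qquad\text{and}\qquad w(i,j)=\gamma^{\,n(i)+1-j}-1 .$$

*(iii) The acceleration factor satisfies*

$$s=\frac{\sum_{i=2}^b n(i)\lambda^{-(n(i)+1)}-N}{n(1)}\ \ge\ \lambda^{-1}>1,$$

*with $s=\lambda^{-1}$ exactly when $n(2)=\dots=n(b)=1$.*

The idea is to scale the right eigenvector against the initial vector. Equation (2.3) says that $\hat\alpha'h=1$, and then the definition of $s$ reads

$$s=\omega'h=\sum_{(i,j)\in S}\omega(i,j)\,\gamma^{\,j}.$$

This is an average of numbers that are all at least $\gamma$.

**Example 2.1.** Take $b=2$, $n(1)=1$ and $n(2)=2$. Then $\gamma+\gamma^2=3$, so $\gamma\approx1.303$ and $\gamma^2\approx1.697$. Averaging these two numbers with the weights $\omega\approx(0.697,\,0.303)$ gives $s=4\sqrt{13}-13\approx1.422$.

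## 3. A Model with General Search Times

The interest of Theorem 2.1 lies in its suggestion of exponential speedup. In this section that conclusion is obtained directly, for every $m$.

Suppose each processor performs an iid sequence of epochs, independently of the other processors. An epoch has an outcome, success or failure, and a nonnegative duration, and these two may be dependent. Then $T$ is the total duration of the failed epochs that precede the first success. This covers the multi-step model, where an epoch begun at $(i,j)\in S$ lasts $j$ steps. It also covers the continuum model of HSS when the mean search times are finite and positive. Put

$$A_m=\sum_{k=0}^{m-1}(1-\theta)^{-k}.$$

This is the speedup that HSS compute for their atomic model, in which all epochs have the same duration.

**Theorem 3.1.** *In the model just described, let $0<\theta<1$, and let the mean duration $\mu$ of a failed epoch satisfy $0<\mu<\infty$. Then for every $m\ge1$,*

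$$\frac{\mathbb E[T]}{\mathbb E[T_m]}\ \ge\ A_m .$$

*If moreover every failed epoch lasts at least $\delta>0$, the speedup is at most $(\mu/\delta)A_m$.*

Since $A_m>m$ for $m\ge2$, the speedup is superlinear. In the multi-step model one may take $\delta=1$. For a fixed chain, the $m$th root of the speedup therefore tends to $(1-\theta)^{-1}$ as $m\to\infty$. This rate need not equal $s$: in Example 2.1 it is $1.5$. The argument for Theorem 3.1 is elementary and may be known in other settings.

## 4. Large State Spaces

Equation (2.3) also gives the limits that HSS use in their numerical work.

**Theorem 4.1.** *In the multi-step model fix $b$, and let $N\to\infty$ with $n(i)/N\to\theta_i$ for each $i$, where $0<\theta_1<1$. There is a unique $c>0$ with $\sum_{i=2}^b(e^{c\theta_i}-1)=c$, and*

$$\gamma=1+\frac cN+o(N^{-1}),\qquad s\to\frac{\sum_{i=2}^b\theta_ie^{c\theta_i}-1}{\theta_1}.$$

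## 5. Appendix of Proofs

**Proof of Theorem 2.1.** Write $\sum_S$ for a sum over $(i,j)\in S$.

*(i)* The polynomial $\sum_S\eta^j$ increases strictly from $N-n(1)<N$ to $\infty$ on $[1,\infty)$. Hence $\gamma$ exists and is unique. Summing a geometric series in each basin gives

$$(\eta-1)\sum_S\eta^{\,j}=\eta\sum_{i=2}^b\big(\eta^{n(i)}-1\big). \tag{5.1}$$

Thus $Nf(\eta)=(\eta-1)\big(\sum_S\eta^j-N\big)$, which proves (i).

*(ii)* By (2.3), $\hat\alpha'h=1=\gamma^0$, so (2.1) gives $\hat Ph=\gamma^{-1}h$. By (5.1) at $\eta=\gamma$, we have $N^{-1}\sum_k w(k,1)=1-\gamma^{-1}$. The formula for $w$ vanishes at $j=n(i)+1$, so (2.2) gives

$$(w'\hat P)(i,j)=\big(\gamma^{\,n(i)-j}-1\big)+\big(1-\gamma^{-1}\big)=\gamma^{-1}w(i,j).$$

Now let $\hat Pu=zu$ with $u\ne0$, scaled so that $\max_S|u|/h=1$. Entrywise, $|z||u|\le\hat Ph=\gamma^{-1}h$, so $|z|\le\gamma^{-1}$. Hence $\lambda=\gamma^{-1}$. If $z=\lambda$, then (2.1) reads $u(i,j)=\gamma\,u(i,j-1)$, so $u=(\hat\alpha'u)h$. The right eigenspace is therefore one-dimensional, and so is the left.

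*(iii)* Since $w>0$, the vector $\omega=w/(w'\mathbf 1)$ is a positive probability vector. Since $\chi=h/(\omega'h)$ and $\hat\alpha'h=1$,

$$s=\omega'h\ \ge\ \min_S h=\gamma,$$

with equality exactly when every state of $S$ has $j=1$.

Finally, reversing the order of each path and using (2.3) gives $w'\mathbf 1=\sum_S(\gamma^j-1)=N-(N-n(1))=n(1)$. Using (2.3) once more,

$$n(1)\,s=w'h=\sum_S\big(\gamma^{\,n(i)+1}-\gamma^{\,j}\big)=\sum_{i=2}^b n(i)\gamma^{\,n(i)+1}-N.\qquad\square$$

**Proof of Theorem 3.1.** Let $E$ be the number of failures before the first success on one processor, and let $E_m$ be the least such number among $m$ processors. Since $\mathbb P[E_m\ge k]=(1-\theta)^{mk}$,

$$\mathbb E[E_m]=\frac{(1-\theta)^m}{1-(1-\theta)^m},\qquad\text{so}\qquad\frac{\mathbb E[E]}{\mathbb E[E_m]}=A_m .$$

Condition on the outcomes of all epochs on all processors. By independence, each failed epoch has conditional mean duration $\mu$. Hence $\mathbb E[T]=\mu\,\mathbb E[E]$.

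Select the lowest-numbered processor with exactly $E_m$ initial failures. The selection depends only on the outcomes, so this processor's hitting time has conditional mean $\mu E_m$. That hitting time is at least $T_m$, whence $\mathbb E[T_m]\le\mu\,\mathbb E[E_m]$. Also $\mathbb E[T_m]>0$, because $\mathbb P[T_m>0]=\mathbb P[T>0]^m>0$. Division gives the lower bound.

Under the additional hypothesis, $T_m\ge\delta E_m$, which gives the upper bound. $\square$

**Proof of Theorem 4.1.** For $x>0$ put $F_N(x)=N^{-1}\sum_S(1+x/N)^j$. This function is increasing, and $F_N\big(N(\gamma-1)\big)=1$ by (2.3). By (5.1), for each fixed $x>0$,

$$F_N(x)=\frac{1+x/N}{x}\sum_{i=2}^b\Big[\Big(1+\frac xN\Big)^{n(i)}-1\Big]\ \longrightarrow\ F(x):=\sum_{i=2}^b\frac{e^{x\theta_i}-1}{x}=\sum_{i=2}^b\int_0^{\theta_i}e^{xt}\,dt .$$

As $0<\theta_1<1$, the continuous function $F$ increases strictly from $1-\theta_1$ to $\infty$. So $F(c)=1$ for exactly one $c>0$.

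If $0<\epsilon<c$, then $F_N(c-\epsilon)<1<F_N(c+\epsilon)$ for all large $N$. Hence $N(\gamma-1)\to c$. It follows that $\gamma^{n(i)+1}\to e^{c\theta_i}$, and the formula in Theorem 2.1(iii) gives the limit of $s$. $\square$
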